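# The Price of Lag in Online Optimization with Decision-Dependent Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online methods for problems with decision-dependent distributions are usually judged by their distance from the moving performatively stable points. We ask what this lag costs in the objective itself, when the problem is smooth and changes by $\delta$ per round. For online gradient descent the cost is a line integral along the path of the stable points. It has order $\delta$ per round and can have either sign. Although gradients do not reveal the integrand, this first-order cost can be removed. Without constraints, the optimal cost is $\Theta(\delta^2+(\delta\sigma^2)^{2/3})$, where $\sigma^2$ is the gradient variance. Under a convex constraint it is $\Theta(\delta^{3/2})$ if each gradient map is revealed after its round, and $\Theta(\delta^{4/3})$ for deterministic methods that see one gradient per round. We evaluate the line integral for a model of electric vehicle charging.

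**Index Terms.** Optimization, online algorithms, decision-dependent distributions.

## I. Introduction

A decision maker deploys a point $x_t$ of a closed convex set $C\subseteq\mathbb R^d$ in each round $t\in\mathbb N_0$ and pays $R_t(x_t)$, where
$$R_t(x):=\mathbb E_{z\sim D_t(x)}[\ell_t(x,z)].$$
Both the loss $\ell_t$ and the distributional map $D_t$ vary with time. Wood, Bianchin and Dall'Anese [1] propose to follow the *performatively stable* points $\bar x_t$, which minimize the expected loss under the distribution $D_t(\bar x_t)$. They bound the tracking error $e_t:=\|x_t-\bar x_t\|$ of online projected gradient descent (OPGD) and of its stochastic version (OSPGD).

How much does the decision maker pay for being late, and how much of that can be avoided? We define the *price of lag* $\Pi$ by
$$\mathrm{Reg}_T:=\sum_{t=0}^{T-1}\big[R_t(x_t)-R_t(\bar x_t)\big],\qquad \Pi:=\limsup_{T\to\infty}\frac{\mathbb E[\mathrm{Reg}_T]}{T}.$$
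In unconstrained problems without decision dependence, $\nabla R_t(\bar x_t)=0$ and the price is quadratic in $e_t$. A stable point, however, need not be stationary for $R_t$, as [1, Example 1] shows. Lag then has a first-order cost, whose coefficient depends on the response of the distribution and cannot be read from gradients of the loss.

*Prior Work:* Stable points were introduced in [2], and stochastic methods for finding them were analyzed in [3]. Tracking bounds appear in [1], [4] and, for variational inequalities, in [5]. Lee and Zrnic [6] study regret against moving stable points and bound it through their path length. For drift $\delta$ per round, path-length and tracking bounds give $\Pi=O(\delta)$ with exact gradients. With noise, [4] gives $\Pi=O(\delta+(\delta\sigma^2)^{1/3})$. The squared path-length bounds for ordinary online optimization [7] need the gradients at the comparators to be small, which fails here. Methods that estimate the response in order to minimize $R_t$ [6], [8] use richer feedback than we allow.

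Several ideas below are borrowed. Geometric contributions of slow cycles are familiar in physics [9]. Integral action is an instance of the internal model principle, used for online optimization in [10]. Our constrained method modifies error diffusion [11], and its analysis uses the telescoping argument of [12].

*Contributions:* C1) We identify the leading term in the regret of OPGD as a line integral. C2) We determine the optimal worst-case price in three settings, with matching upper and lower bounds:

| Constraint | Feedback | From earlier bounds | Optimal price |
|---|---|---|---|
| none | one noisy gradient | $\delta+(\delta\sigma^2)^{1/3}$ | $\delta^2+(\delta\sigma^2)^{2/3}$ |
| convex set | gradient map | $\delta$ | $\delta^{3/2}$ |
| convex body | one exact gradient, deterministic method | $\delta$ | $\delta^{4/3}$ |

Unlike [1], we assume a smooth response and a fixed set $C$. Section V-C shows that a price of order $\delta$ is unavoidable if either assumption is dropped.

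Section II collects the assumptions. Sections III–V treat OPGD, unconstrained problems and constrained problems. Section VI gives the application, and Section VII concludes.

## II. Preliminaries

Norms are Euclidean, $\mathrm{proj}$ is the Euclidean projection, and $W_1$ is the Wasserstein-1 distance. The *gradient map* is
$$F_t(x):=\mathbb E_{z\sim D_t(x)}[\nabla_x\ell_t(x,z)].$$

**Assumption 1** (***Convexity, Smoothness and Sensitivity***). Each $\ell_t(\cdot,z)$ is $\alpha$-strongly convex, $\nabla_x\ell_t$ is $\beta$-Lipschitz in each argument, and $W_1(D_t(x),D_t(x'))\le\varepsilon\|x-x'\|$. Moreover, $\mu:=\alpha-\beta\varepsilon>0$.

We use the following facts from [1, Sec. III]. For $0<\eta\le1/\beta$, the map $x\mapsto x-\eta F_t(x)$ is $(1-\eta\mu)$-Lipschitz, so $F_t$ is $\mu$-strongly monotone. The stable point is the unique $\bar x_t\in C$ satisfying the variational inequality (VI) $\langle F_t(\bar x_t),x-\bar x_t\rangle\ge0$ for all $x\in C$. With $\varphi_t:=\|\bar x_{t+1}-\bar x_t\|$, the OPGD update $x_{t+1}=\mathrm{proj}_C(x_t-\eta F_t(x_t))$ satisfies
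$$e_{t+1}\le(1-\eta\mu)e_t+\varphi_t.\tag{1}$$

**Assumption 2** (***Smooth Response***). The maps $F_t$ and $R_t$ are differentiable. The Jacobian $J_t$ of $F_t$ and the gradient $\nabla R_t$ are $K$-Lipschitz on $C$, and $p_t:=\nabla R_t(\bar x_t)$ satisfies $\|p_t\|\le K$.

**Assumption 3** (***Slow Variation***). For some $\delta\in(0,1]$, each $\Psi\in\{F,J,\nabla R\}$ and all $x\in C$,
$$\|\Psi_{t+1}(x)-\Psi_t(x)\|\le\delta(1+\|x-\bar x_t\|).$$

These assumptions hold throughout. Constants in $O(\cdot)$ depend only on $\mu,\beta,K$ unless stated otherwise, and $c>0$ denotes an absolute constant.

The problem sequence is fixed in advance. After deploying $x_t$, an algorithm receives one of two kinds of feedback:

- *One gradient:* a vector $g_t$ with conditional mean $F_t(x_t)$ and $\mathbb E\|g_t-F_t(x_t)\|^2\le\sigma^2$. It is *exact* if $\sigma=0$.
- *Gradient map:* the whole map $F_t$, and hence also $\bar x_t$.

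Algorithms may use $C$ and all the constants above.

**Lemma 2.1** (***Perturbation Bounds***). If $x$ and $x'$ solve the VIs of $F$ and $F'$ on $C$, and $F'$ is $\mu'$-strongly monotone, then
$$\|x'-x\|\le\|F'(x)-F(x)\|/\mu'.\tag{2}$$
Consequently $\varphi_t\le\delta/\mu$, and both $p_t$ and $\bar J_t:=J_t(\bar x_t)$ change by $O(\delta)$ per round. Moreover,
$$|R_t(x_t)-R_t(\bar x_t)-\langle p_t,x_t-\bar x_t\rangle|\le Ke_t^2/2.\tag{3}$$

*Proof.* The two VIs give
$$\mu'\|x'-x\|^2\le\langle F'(x')-F'(x),x'-x\rangle\le\langle F(x)-F'(x),x'-x\rangle.$$
This proves (2). The rest follows from Assumptions 2 and 3. ∎

All our lower bounds use one family of problems.

**Example 1** (***Test Problems***). Let $\ell(x,(z,z'))=\frac12\|x\|^2+\langle z,x\rangle+4z'$. Let $D_t(x)$ be the law of $(B_tx-\theta_t+\zeta,\ \langle m_t,x\rangle/4)$, where $\zeta$ is centered Gaussian with $\mathbb E\|\zeta\|^2=\sigma^2$. Then
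$$F_t(x)=(I+B_t)x-\theta_t,\qquad R_t(x)=\tfrac12\|x\|^2+\langle B_tx-\theta_t+m_t,x\rangle.$$
Gradients do not reveal $m_t$. For $\|B_t\|\le1/2$ and $\|m_t\|\le2$, Assumption 1 holds with $\alpha=\beta=1$ and $\varepsilon=3/4$. The instances used in our theorems satisfy Assumption 2 with $K=4$.

If $B_t=0$ and $\theta_t\in C$, then $\bar x_t=\theta_t$ and
$$R_t(x)-R_t(\bar x_t)=\tfrac12\|x-\theta_t\|^2+\langle m_t,x-\theta_t\rangle.\tag{4}$$
In this case Assumption 3 holds whenever $\|\theta_{t+1}-\theta_t\|+\|m_{t+1}-m_t\|\le\delta$. □

## III. Online Projected Gradient Descent

In this section and the next, $C=\mathbb R^d$. Define
$$w_t:=\bar J_t^{-\top}p_t.$$

**Theorem 3.1** (***Price of OPGD***). Let $0<\eta\le1/\beta$ and $x_0=\bar x_0$. With exact gradients, OPGD satisfies
$$\mathrm{Reg}_T=-\frac1\eta\sum_{t<T}\langle w_t,\bar x_{t+1}-\bar x_t\rangle+O\Big(\frac{\delta+T\delta^2}{\eta^2}\Big).$$

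**Remark 1.** Suppose that a fixed family of problems indexed by $\tau\in[0,1]$ is traversed in $T$ rounds, with $\delta=O(1/T)$. Then
$$\lim_{T\to\infty}\mathrm{Reg}_T=-\frac1\eta\int\langle w,d\bar x\rangle.\tag{5}$$
The limit does not depend on the speed of traversal, so updating more often does not remove it. Its sign changes when the path is reversed. Hence, whenever the integral is nonzero, OPGD beats perfect tracking in one of the two directions. □

The proof expresses the unobserved cost through the observed gradients.

**Lemma 3.2** (***Cost of a Gradient***). We have $\|w_t\|\le K/\mu$, $\|w_{t+1}-w_t\|=O(\delta)$, and
$$R_t(x_t)-R_t(\bar x_t)=\langle w_t,F_t(x_t)\rangle+O(e_t^2).$$

*Proof.* Strong monotonicity gives $\|\bar J_t^{-1}\|\le1/\mu$, so the first two claims follow from Lemma 2.1. Since $F_t(\bar x_t)=0$, we have $F_t(x_t)=\bar J_t(x_t-\bar x_t)+O(e_t^2)$. Substitute this into (3). ∎

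*Proof of Theorem 3.1:* Write $\Delta_t:=x_t-\bar x_t$. By (1), $e_t\le\delta/(\eta\mu^2)$. The update gives
$$\eta F_t(x_t)=-(\bar x_{t+1}-\bar x_t)-(\Delta_{t+1}-\Delta_t).$$
Summation by parts yields
$$\sum_{t<T}\langle w_t,\Delta_{t+1}-\Delta_t\rangle=\langle w_T,\Delta_T\rangle-\sum_{t<T}\langle w_{t+1}-w_t,\Delta_{t+1}\rangle=O\Big(\frac{\delta+T\delta^2}{\eta}\Big).$$
Lemma 3.2 completes the proof. ∎

No constant stepsize avoids the first-order price.

**Example 2.** In Example 1, identify $\mathbb R^2$ with $\mathbb C$ and take $B_t=0$, $\theta_t=e^{i\omega t}$ and $m_t=-i\theta_t$, with $\omega=\delta/2$. Run OSPGD, $x_{t+1}=x_t-\eta g_t$, with one sample per round and $\eta\in(0,2)$. Asymptotically, $\Delta_t$ has mean $-\theta_t(e^{i\omega}-1)/(e^{i\omega}-1+\eta)$ and variance $\eta\sigma^2/(2-\eta)$. By (4),
$$\Pi=\frac{\eta\sin\omega+1-\cos\omega}{|e^{i\omega}-1+\eta|^2}+\frac{\eta\sigma^2}{2(2-\eta)}\ \ge\ \frac{\omega}{3(\eta+\omega)}+\frac{\eta\sigma^2}{4}.$$
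For $\sigma\le1$, every such stepsize therefore gives $\Pi\ge c(\delta+\sigma\sqrt\delta)$. The case $\eta=1$, $\sigma=0$ is exact retraining. □

## IV. Online Stochastic Gradient Descent with Integral Action

In Lemma 3.2 the weights $w_t$ are unknown but vary slowly. It therefore suffices to keep the running sum of the gradients small. Starting from $s_0=0$, we feed that sum back:
$$x_{t+1}=x_t-\eta g_t-\gamma s_t,\qquad s_{t+1}=s_t+\eta g_t,\qquad\gamma:=\eta\mu/4.\tag{6}$$

**Theorem 4.1** (***Optimal Price without Constraints***).

1. For $0<\eta\le1/\beta$ and any $x_0$, method (6) has $\Pi=O(\delta^2/\eta^2+\eta\sigma^2)$. With $\eta=\min\{1/\beta,(\delta/\sigma)^{2/3}\}$,
$$\Pi=O\big(\delta^2+(\delta\sigma^2)^{2/3}\big).$$
2. Every possibly randomized one-gradient algorithm has $\Pi\ge c(\delta^2+(\delta\sigma^2)^{2/3})$ on some problem whose distributions do not depend on the decision.

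Thus decision dependence changes the optimal price only by a constant factor.

*Proof.* 1) Let $u_t:=\Delta_t+s_t$. Then
$$u_{t+1}=(1-\gamma)u_t+\gamma\Delta_t-(\bar x_{t+1}-\bar x_t).$$
The conditional mean of $\Delta_{t+1}$ is
$$[\Delta_t-\eta F_t(x_t)]+\gamma\Delta_t-\gamma u_t-(\bar x_{t+1}-\bar x_t).$$
The bracket has norm at most $(1-4\gamma)e_t$, so this mean has norm at most $(1-3\gamma)e_t+\gamma\|u_t\|+\varphi_t$. Convexity of the square gives
$$\begin{aligned}\mathbb Ee_{t+1}^2&\le(1-3\gamma)\mathbb Ee_t^2+\gamma\mathbb E\|u_t\|^2+\varphi_t^2/\gamma+\eta^2\sigma^2,\\ \mathbb E\|u_{t+1}\|^2&\le(1-\gamma)\mathbb E\|u_t\|^2+2\gamma\mathbb Ee_t^2+2\varphi_t^2/\gamma.\end{aligned}$$
Hence $L_t:=\mathbb E[e_t^2+\frac54\|u_t\|^2]$ satisfies
$$L_{t+1}\le(1-\gamma/5)L_t+4\varphi_t^2/\gamma+\eta^2\sigma^2,$$
and $\limsup_tL_t=O(\delta^2/\eta^2+\eta\sigma^2)$. Also $\mathbb E\|s_t\|^2\le2L_t$.

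Since $w_t$ is deterministic and $\eta g_t=s_{t+1}-s_t$,
$$\mathbb E\sum_{t<T}\langle w_t,F_t(x_t)\rangle=\frac1\eta\mathbb E\langle w_T,s_T\rangle-\sum_{t<T}\frac1\eta\mathbb E\langle w_{t+1}-w_t,s_{t+1}\rangle.$$
The first term is bounded in $T$. Each summand is $O(\delta\sqrt{L_{t+1}}/\eta)=O(\delta^2/\eta^2+L_{t+1})$. Lemma 3.2 gives the claim.

2) We use the standard two-point method [13]. In Example 1 take $d=1$ and $B_t=m_t=0$. Let $n:=\max\{1,\lfloor(\sigma/\delta)^{2/3}\rfloor\}$ and split time into blocks of length $2n$. At position $j\in\{0,\dots,2n-1\}$ of a block, set $\theta_t=\pm\delta\min\{j,2n-j\}$, with an independent fair sign for each block.

Observing $g_t$ is equivalent to observing $\theta_t-\zeta_t$. Before a position $1\le j\le n$, the Kullback–Leibler divergence between the observations under the two signs is zero if $n=1$. Otherwise it is at most $\sum_{i<n}2\delta^2i^2/\sigma^2\le2/3$. Pinsker's inequality gives $\mathbb P(e_t\ge\delta j)\ge1/5$.

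By (4), the cost of a round is at least $\frac12\min\{e_t^2,\delta^2n^2\}$. This bounded quantity has expected block average at least $\delta^2n^2/60$. By the reverse Fatou lemma, some sequence of signs has $\Pi\ge\delta^2n^2/60$. ∎

## V. Projected Methods with Error Diffusion

Method (6) compensates for past lag by overshooting. A constraint creates two obstacles: the overshoot may be infeasible, and Lemma 3.2 fails because $F_t(\bar x_t)$ need not vanish. We treat them in turn.

### A. Feedback of the gradient map

Suppose that a target $y_t\in C$ becomes available after round $t$. Let $\mathbb B_\rho$ be the ball of radius $\rho$ about the origin. Starting from $s_0=0$, set
$$x_t=\mathrm{proj}_C(y_{t-1}-s_{t-1}),\qquad s_t=\mathrm{proj}_{\mathbb B_\rho}(s_{t-1}+x_t-y_t).\tag{7}$$
The state $s_t$ records the accumulated lag and discards any excess over $\rho$.

**Theorem 5.1** (***Optimal Price with Gradient Maps***).

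1. For every closed convex $C$, method (7) with $y_t=\bar x_t$ and $\rho=\sqrt\delta$ has $\Pi=O(\delta^{3/2})$. The constant does not depend on $C$ or $d$.
2. On the cone $C=\{(u,v)\in\mathbb R^2\times\mathbb R:\|u\|\le v\le1\}$, every possibly randomized algorithm with gradient-map feedback has $\Pi\ge\delta^{3/2}/20$ on some problem.

The upper bound rests on a pathwise inequality that holds for all cost sequences at once.

**Lemma 5.2** (***Clipped Error Diffusion***). Let $y_0,\dots,y_T\in C$ and $p_1,\dots,p_T\in\mathbb B_K$ be arbitrary. Put $Q:=\sum_{t=1}^T\|y_t-y_{t-1}\|^2$ and $V:=\sum_{t=1}^{T-1}\|p_{t+1}-p_t\|$. Then (7) satisfies
$$\sum_{t=1}^T\|x_t-y_t\|^2\le6Q,\qquad\Big|\sum_{t=1}^T\langle p_t,x_t-y_t\rangle\Big|\le\frac{KQ}{\rho}+\rho\Big(\frac K2+2V\Big).$$

*Proof.* Fix $t$ and write $s:=s_{t-1}$, $r:=s_t-s$, $u:=y_t-y_{t-1}$ and $v:=x_t-y_{t-1}$. Then $x_t-y_t=v-u$. Since $y_{t-1}\in C$ and $s\in\mathbb B_\rho$, the two projections give
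$$\langle s,v\rangle\le-\|v\|^2,\qquad\|r\|^2\le\langle v-u,r\rangle.\tag{8}$$

Define
$$M_t:=\tfrac12\mathrm{dist}(y_t-s_t,C)^2-\tfrac12\|s_t\|^2.$$
Then $M_0=0$, and $M_t\le0$ because $y_t\in C$. The function $\frac12\mathrm{dist}(\cdot,C)^2$ is convex, with gradient $-(s+v)$ at $y_{t-1}-s$. Using this and then the second inequality in (8),
$$\begin{aligned}M_t-M_{t-1}&\ge-\langle s+v,u-r\rangle-\langle s,r\rangle-\tfrac12\|r\|^2\\&\ge-\langle s+v,u\rangle+\langle u,r\rangle+\tfrac12\|r\|^2\\&\ge-\langle s+v,u\rangle-\tfrac12\|u\|^2.\end{aligned}$$
Together with the first inequality in (8), this yields
$$\langle s,v-u\rangle+\tfrac12\|v-u\|^2\le M_t-M_{t-1}+\|u\|^2-\tfrac12\|v\|^2.$$
For any $q_t\in\mathbb B_\rho$ we have $\|s_t-q_t\|\le\|s+v-u-q_t\|$. Squaring and inserting the last bound gives
$$\langle q_t,x_t-y_t\rangle+\tfrac12\|v\|^2\le\tfrac12\|s_{t-1}-q_t\|^2-\tfrac12\|s_t-q_t\|^2+M_t-M_{t-1}+\|u\|^2.$$
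The map $q\mapsto\frac12\|s_t-q\|^2$ is $2\rho$-Lipschitz on $\mathbb B_\rho$. Summing over $t$,
$$\sum_{t=1}^T\langle q_t,x_t-y_t\rangle+\frac12\sum_{t=1}^T\|x_t-y_{t-1}\|^2\le\frac12\|q_1\|^2+2\rho\sum_{t=1}^{T-1}\|q_{t+1}-q_t\|+Q.$$
The choice $q_t=0$ gives $\sum_t\|x_t-y_{t-1}\|^2\le2Q$, and hence the first claim. The choices $q_t=\pm\rho p_t/K$ give the second. ∎

*Proof of Theorem 5.1:* 1) Lemma 2.1 gives $Q=O(T\delta^2)$ and $V=O(T\delta)$. By (3) and Lemma 5.2, $\Pi=O(\delta^2/\rho+\rho\delta+\delta^2)$.

2) The stable point will move randomly on a small circle near the apex. Put $\gamma:=\delta/4$, $r:=\sqrt{\delta/2}$ and $\kappa:=1/(2-\gamma)$. Let $\omega_t$ be a random walk on the unit circle that rotates by $\pm\arccos(1-\gamma)$ with independent fair signs. Write $\mathbb E_t$ for expectation given $\omega_0,\dots,\omega_t$. Then
$$\mathbb E_t\omega_{t+k}=(1-\gamma)^k\omega_t,\qquad\|\omega_{t+1}-\omega_t\|=\sqrt{2\gamma}.$$
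Define
$$a_t:=\gamma\sum_{k\ge0}(1-\gamma)^k\omega_{t+k}.$$
Then $\|a_t\|\le1$, $\mathbb E_ta_t=\kappa\omega_t$ and $a_{t+1}-a_t=\gamma(a_{t+1}-\omega_t)$.

In Example 1 take $B_t=0$, $\theta_t=r(\omega_t,1)$ and $m_t=(-a_t,\kappa)$. Assumption 3 holds because $r\sqrt{2\gamma}+2\gamma=\delta$. Also $\mathbb E\langle m_t,\theta_t\rangle=0$.

For $t\ge1$, the decision $x_t=(u_t,v_t)$ depends only on $\omega_0,\dots,\omega_{t-1}$ and on independent randomness. Since $\|u_t\|\le v_t$,
$$\mathbb E\langle m_t,x_t\rangle=\kappa\,\mathbb E\big[v_t-(1-\gamma)\langle\omega_{t-1},u_t\rangle\big]\ge\kappa\gamma\,\mathbb Ev_t.$$
By (4), the expected cost of round $t$ is at least
$$\min_v\Big\{\tfrac12(v-r)^2+\kappa\gamma v\Big\}=\kappa\gamma r-\frac{\kappa^2\gamma^2}{2}\ge\frac{\delta^{3/2}}{8\sqrt2}-\frac{\delta^2}{32}\ge\frac{\delta^{3/2}}{20}.$$
Costs are bounded, so the reverse Fatou lemma gives a realization of the walk with $\Pi\ge\delta^{3/2}/20$. ∎

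### B. Feedback of one gradient

With one gradient per round, $\bar x_t$ is unknown even in hindsight. Recovering it accurately requires the Jacobian, and measuring the Jacobian has its own cost. Call $C$ *$r_0$-round* if it contains a ball of radius $r_0$ and has diameter at most $1/r_0$.

**Theorem 5.3** (***Optimal Price with One Gradient***). Consider deterministic algorithms that receive one exact gradient per round.

1. If $C$ is $r_0$-round and $\delta$ is small enough, some algorithm has $\Pi=O(\delta^{4/3})$. The constant and the threshold on $\delta$ depend only on $\mu,\beta,K,d,r_0$.
2. For every small enough $\delta$, there is a $\frac13$-round set $C\subset\mathbb R^2$ on which every algorithm has $\Pi\ge c\,\delta^{4/3}$ on some problem.

*Proof of 1):* Put $h:=\delta^{2/3}$ and $n:=\lceil1/h\rceil$, and let $x^\circ$ be the center of a ball of radius $r_0$ in $C$. Run OPGD with $\eta=1/\beta$ until (1) guarantees $e_t\le h$, and use that iterate as the initial target. Then repeat the following block.

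- *Probing rounds.* Let $y$ be the latest target and $b:=(1-h)y+hx^\circ$. Deploy $b$ and then $b+hr_0\mathbf e_i$ for $i=1,\dots,d$, where $\mathbf e_i$ are the coordinate vectors. These points lie in $C$. Let $\hat J$ be the matrix of difference quotients of the observed gradients.
- *Regular rounds.* For $n$ rounds, continue (7) with $\rho=h$, keeping its state from the previous block. Take as target $y_t$ the solution of the VI on $C$ of $x\mapsto F_t(x_t)+\hat J(x-x_t)$.

We show by induction that each target exists and satisfies $\|y_t-\bar x_t\|\le h$. If this holds for the earlier targets, then $e_t=O(h)$ in the probing rounds of the current block. For a block starting at $t_0$, it follows that
$$\|\hat J-\bar J_{t_0}\|=O(h+\delta/h).$$
In a regular round, $x_t$ is within $\rho=h$ of the previous target, so again $e_t=O(h)$. Moreover, $\|\bar J_t-\bar J_{t_0}\|=O(n\delta)$. Thus $\|\hat J-J_t\|=O(\delta^{1/3})$ on the segment from $x_t$ to $\bar x_t$.

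For small $\delta$, the affine map is therefore $\mu/2$-strongly monotone. It differs from $F_t$ at $\bar x_t$ by $O(\delta^{1/3}e_t)$. By (2),
$$\|y_t-\bar x_t\|=O(\delta^{1/3}e_t),\tag{9}$$
which is at most $h$ for small $\delta$. This closes the induction.

Apply Lemma 5.2 to the regular rounds before $T$, and let $E$ be the sum of $e_t^2$ over those rounds. By (9),
$$Q=O(1+T\delta^2+\delta^{2/3}E),\qquad E\le12Q+O(\delta^{2/3}E).$$
For small $\delta$, both $Q$ and $E$ are thus $O(1+T\delta^2)$.

Now split $x_t-\bar x_t=(x_t-y_t)+(y_t-\bar x_t)$ in (3). The first part contributes $O(\delta^2/h+h\delta)$ to $\Pi$, by Lemma 5.2. The second contributes $O(\delta^{4/3})$, by (9) and the Cauchy–Schwarz inequality. The quadratic remainder contributes $O(\delta^2)$, and the probing rounds contribute $O(h/n)$. All these terms are $O(\delta^{4/3})$. ∎

*Proof of 2):* Put $a:=\delta/10$ and $n:=\lfloor a^{-2/3}\rfloor$, so that $an\le1/2$ and $a^2n^3\le1$. The trapezoid
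$$C:=\{(u,v):\max\{0,|u|-a\}\le v\le1\}$$
is $\frac13$-round. Write $[u]$ for the projection of $u$ onto $[-a,a]$.

In Example 1 take $B_t=\mathrm{diag}(b_t,0)$, $\theta_t=(\vartheta_t,-3)$ and $m_t=(\pm1,0)$ with a fixed sign, where
$$0\le b_t\le an,\qquad|b_{t+1}-b_t|\le a,\qquad-a\le\vartheta_t\le3a.$$
On $C$, each map in Assumption 3 changes by at most $8a\le\delta$ per round. The VI shows that $\bar x_t=(\bar u_t,0)$ with $\bar u_t=[\vartheta_t/(1+b_t)]$. Also $p_t=(\pm1+\xi_t,3)$ with $|\xi_t|\le5a$. Since $R_t$ is convex and $|u-[u]|\le v$ on $C$, the decision $x_t=(u_t,v_t)$ satisfies
$$R_t(x_t)-R_t(\bar x_t)\ge\pm([u_t]-\bar u_t)+v_t-10a^2.\tag{10}$$

*Two indistinguishable problems.* Fix a deterministic algorithm. Define problem I recursively by $b_t=0$, with $\vartheta_t^{\rm I}=-a$ if $u_t\ge0$ and $\vartheta_t^{\rm I}=3a$ otherwise.

From the resulting trajectory, let $P:=\{t:|u_t|>1/n\}$. Define problem II by
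$$b_t=a\min\{n,\mathrm{dist}(t,P)\},\qquad\vartheta_t^{\rm II}=\vartheta_t^{\rm I}+b_tu_t.$$
Since $b_t|u_t|\le a$, these data are admissible. Both problems return the same gradient at $x_t$, so they generate the same trajectory, for either sign of $m_t$.

If $u_t<0$, then $\bar u_t^{\rm I}=\bar u_t^{\rm II}=a$. If $u_t\ge0$, then $\bar u_t^{\rm I}=-a$ and $\bar u_t^{\rm II}\ge-a/(1+b_t)$. Hence
$$\bar u_t^{\rm II}-\bar u_t^{\rm I}\ge\tfrac12ab_t\,\mathbf 1\{u_t\ge0\}.\tag{11}$$

*The cost.* Fix $T$, and let $N$ count the rounds $t<T$ with $u_t\ge0$. If $N\le T/4$, then (10) shows that problem I with the minus sign has
$$\mathrm{Reg}_T\ge a(T-N)-2aN-10a^2T\ge(a/4-10a^2)T.$$

Suppose instead that $N>T/4$, and let $N'$ count the rounds $t<T$ in $P$. In those rounds, $v_t\ge1/n-a\ge1/(2n)$. In problem II, $b_t=an$ in all but at most $2nN'+n$ of the rounds before $T$. Average (10) over problem I with the plus sign and problem II with the minus sign. By (11), the average regret is at least
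$$\frac{a^2n}{4}\Big(\frac T4-2nN'-n\Big)+\frac{N'}{2n}-10a^2T\ \ge\ a^2T\Big(\frac n{16}-10\Big)-1,$$
where we used $a^2n^3\le1$.

For small $\delta$ and every large $T$, one of the four problems therefore has $\mathrm{Reg}_T\ge cT\delta^{4/3}$. One of them does so for infinitely many $T$. ∎

### C. Remarks on the assumptions

Both examples below modify Example 1, with $d=1$ and $B_t=0$.

**Example 3** (***Nonsmooth Response***). Replace $\langle m_t,x\rangle$ by $|x-\theta_t|$, and draw $\theta_t=\pm\delta/2$ independently with equal probabilities. Assumption 1 still holds. The expected cost of each round is at least $\mathbb E|x_t-\theta_t|\ge\delta/2$, for every algorithm. □

**Example 4** (***Moving Constraints***). Let $\theta_t=\cos\omega t$, $m_t=1+\sin\omega t$ and $C_t=[\theta_t,\infty)$, with $\omega=\delta/2$. Suppose that $x_t\in C_{t-1}$, as in the update of [1]. By (4), round $t$ costs at least $m_t(\theta_{t-1}-\theta_t)$. The time average of this quantity is $\frac12\sin\omega$, so $\Pi\ge c\delta$. □

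## VI. Application to Electric Vehicle Charging

In the model of [1, Sec. V], a fleet requests energy $x\in\mathbb R^d$ and faces Gaussian prices $z$ with mean $b_tx$. In our notation its loss is
$$\ell_t(x,z)=\langle z-a_t,x\rangle+\kappa\|x\|^2.$$
Let $\kappa\ge1/2$, and let $a_t$ and $b_t\in[0,1)$ follow a smooth daily cycle sampled at $T$ rounds per day. Then $\delta=O(1/T)$.

Suppose first that capacity does not bind. Direct computation gives
$$\bar x_t=\frac{a_t}{2\kappa+b_t},\qquad p_t=b_t\bar x_t,\qquad w_t=\chi_t\bar x_t,\qquad\chi_t:=\frac{b_t}{2\kappa+b_t}.$$
By (5), the daily excess cost of OPGD converges to
$$-\frac1{2\eta}\oint\chi\,d\|\bar x\|^2,$$
which is $1/(2\eta)$ times the signed area enclosed by the loop $(\|\bar x\|^2,\chi)$.

For example, if $\|\bar x\|^2=A_0+A_1\cos2\pi\tau$ and $\chi=\chi_0+\chi_1\cos(2\pi\tau-\psi)$ with $A_1,\chi_1>0$, the daily excess is $\pi A_1\chi_1\sin\psi/(2\eta)$. The fleet loses by lagging when the price slope peaks after demand, and gains when it peaks before.

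With exact gradients, method (6) reduces the long-run daily excess to $O(1/T)$. Now impose $x\ge0$ and a fixed capacity, which may bind. The daily excess is then $O(T^{-1/2})$ with gradient maps, by Theorem 5.1, and $O(T^{-1/3})$ with one gradient per round, by Theorem 5.3.

## VII. Conclusions

Decision dependence makes the lag of online gradient descent costly at first order, by an amount determined by the path of the problem. For smooth responses and a fixed constraint set, this cost can be removed without learning how the objective depends on the response. With exact gradients, the optimal exponents of $\delta$ are $2$, $3/2$ and $4/3$ in the three settings studied.

Our main lower bounds concern algorithms that observe gradients only. Two constrained cases remain open: noisy gradients, and randomized algorithms with one exact gradient. For the latter, our results place the optimal exponent between $4/3$ and $3/2$.

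## References

[1] K. Wood, G. Bianchin, and E. Dall'Anese, "Online projected gradient descent for stochastic optimization with decision-dependent distributions," *IEEE Control Systems Letters*, 2022.

[2] J. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt, "Performative prediction," *ICML*, 2020.

[3] D. Drusvyatskiy and L. Xiao, "Stochastic optimization with decision-dependent distributions," *Mathematics of Operations Research*, 2023.

[4] J. Cutler, D. Drusvyatskiy, and Z. Harchaoui, "Stochastic optimization under distributional drift," *Journal of Machine Learning Research*, 2023.

[5] H. Hadiji, S. Sachs, and C. Guzmán, "Tracking solutions of time-varying variational inequalities," arXiv:2406.14059.

[6] J. Lee and T. Zrnic, "Partially performative prediction," arXiv:2606.07890.

[7] L. Zhang, T. Yang, J. Yi, R. Jin, and Z.-H. Zhou, "Improved dynamic regret for non-degenerate functions," *NeurIPS*, 2017.

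[8] Z. Izzo, L. Ying, and J. Zou, "How to learn when data reacts to your model: Performative gradient descent," *ICML*, 2021.

[9] N. A. Sinitsyn and I. Nemenman, "The Berry phase and the pump flux in stochastic chemical kinetics," *Europhysics Letters*, 2007.

[10] N. Bastianello, R. Carli, and S. Zampieri, "Internal model-based online optimization," *IEEE Transactions on Automatic Control*, 2024.

[11] R. Adler, B. Kitchens, M. Martens, C. Pugh, M. Shub, and C. Tresser, "Convex dynamics and applications," *Ergodic Theory and Dynamical Systems*, 2005.

[12] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," *ICML*, 2003.

[13] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
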